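# STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES ON COMPLETE RIEMANNIAN MANIFOLDS: SOLVABILITY AND LINEAR CONVERGENCE WITHOUT CURVATURE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonempty closed weakly convex subset of a complete finite dimensional Riemannian manifold, and let $V$ be a continuous vector field on $X$ that is strongly pseudomonotone along minimal geodesics, with modulus $\mu$. We prove that the associated variational inequality is solvable if and only if $X$ is simply connected. The solution is then unique, and otherwise $X$ has the homotopy type of a circle. When $X$ is simply connected and $V$ is Lipschitz with constant $L\ge\mu$, we give a projection type method that reaches accuracy $\varepsilon$ with $O((L/\mu)^2\log(1/\varepsilon))$ evaluations of $V$, independently of curvature and dimension. Each step follows a projected flow that uses one value of $V$; the geometric cost of following it is not counted. With exact steps, the method terminates finitely under linear conditioning.

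*Mathematics Subject Classification.* 49J40, 90C33, 53C22.

*Key words and phrases.* Variational inequality, Riemannian manifold, strong pseudomonotonicity, fundamental group, linear convergence, finite convergence.

## 1. Introduction

Much of nonlinear analysis on manifolds has been developed under the assumption of nonpositive curvature. On a Hadamard manifold, balls are convex, metric projections onto closed convex sets are nonexpansive, and the law of cosines survives as an inequality in the useful direction. All three properties can fail when positive curvature is present. It is therefore of interest to know which results depend on the curvature and which only appear to do so because of their proofs.

In linear spaces, variational inequalities with strongly pseudomonotone operators are well understood. Kim, Vuong and Khanh [10] studied existence and uniqueness, and Khanh and Vuong [9] proved linear convergence of the projection method.

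The theory on manifolds began with Németh [16] in the Hadamard case. Existence theorems on general manifolds were obtained in [14, 12] and refined in [11, Proposition 2.10]. They assume that the feasible set has a weak pole, and the result of [11] for unbounded sets also requires coercivity and compact convex covers of bounded subsets. Nguyen, Thu and An [17] treated strongly pseudomonotone vector fields on Hadamard manifolds. They proved existence and uniqueness of the solution [17, Theorem 3.2]. For Lipschitz fields they showed that a modified projection method needs $O((L/\mu)^2\log(1/\varepsilon))$ steps, and that it terminates finitely under linear conditioning [17, Theorems 4.1 and 4.3]. Their existence proof uses the convexity of balls, and they asked about an extension to general Riemannian manifolds [17, Remark 3.1].

The other linear rates known to us require nonpositive curvature or strong monotonicity. The papers [5, 19] concern strongly pseudomonotone equilibrium problems on Hadamard manifolds, and [18] concerns convex–concave saddle problems on such manifolds. Extragradient methods for monotone fields are analyzed in [8], with constants that depend on curvature. Cai et al. [3] obtained a curvature-independent bound of order $(L/\mu)^2\log(1/\varepsilon)$ for unconstrained strongly monotone games, and asked about structured nonmonotone problems.

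In this paper the curvature assumption is removed. For a closed weakly convex set $X$ in any complete Riemannian manifold and a continuous strongly pseudomonotone field $V$, we prove the following.

* Either the problem has a unique solution and $X$ is contractible, or it has no solution and $X$ deformation retracts onto a simple closed curve (Theorem 3.1). Both cases occur. Thus simple connectedness of $X$ is the exact condition for solvability, and no pole or convex cover is needed.
* If $X$ is simply connected and $V$ is Lipschitz with constant $L\ge\mu$, a method with one evaluation of $V$ per step converges R-linearly at a rate that depends only on $L/\mu$ (Theorem 4.1). With exact steps and linear conditioning, it terminates after an explicit number of steps (Theorem 4.2).

The existence proof adapts the classical principle that contraction transverse to a flow produces an attracting periodic orbit; see Borg [1], Hartman and Olech [6], and Li and Muldowney [13]. We prove the version needed for constrained flows of merely continuous fields. In the convergence proof, triangle comparison is replaced by a curvature-free analogue of Brézis' regularizing estimate for gradient flows [2].

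Our method is a variant of the one in [17]: it follows a projected flow for which their step is a single implicit Euler step. The flow can be approximated by explicit projections without further evaluations of $V$, but we do not bound the number of these projections. On Hadamard manifolds our evaluation bound has the same order as that of [17], with a worse constant.

## 2. Preliminaries

Throughout, $M$ is a connected complete finite dimensional Riemannian manifold with distance $d$. The set $X\subset M$ is nonempty, closed and *weakly convex*, that is, any two of its points are joined by at least one minimal geodesic lying in $X$. A *segment* is a unit speed minimal geodesic $\gamma:[0,\ell]\to X$, and $P_\gamma$ is parallel transport along it. We write $P(q,X)$ for the nonempty set of points of $X$ nearest to $q\in M$.

For each compact $K\subset M$ there is $\iota>0$ such that, for $p\in K$ and $d(p,w)<\iota$, the minimal geodesic from $p$ to $w$ is unique, and $\exp_p^{-1}w$ and $d^2(p,w)$ are smooth with bounded derivatives. We then say that $w$ is *near* $p$. If $p,w\in X$, this geodesic lies in $X$.

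The tangent cone $T_X(p)$ is the closed cone generated by the vectors $\exp_p^{-1}w$ with $w\in X$ near $p$. It is convex (cf. [4]), because the midpoint of $\exp_p(hu)$ and $\exp_p(hv)$ is $\exp_p(h(u+v)/2+o(h))$. Its polar is the normal cone $N_X(p)$. A vector $n$ belongs to $N_X(p)$ exactly when $\langle n,\exp_p^{-1}w\rangle\le0$ for all $w\in X$ near $p$. Hence $N_X$ has closed graph.

Let $V$ be a continuous vector field on $X$. The variational inequality problem is: *find $x\in X$ such that*

$$\langle V(x),\gamma'(0)\rangle\ge0\quad\text{for every segment }\gamma\text{ starting at }x.\tag{2.1}$$

This is the problem of [11, 12, 14], and on Hadamard manifolds it is that of [16, 17]. The *residual*

$$r(x):=\min\{\|V(x)+n\|:n\in N_X(x)\}$$

is lower semicontinuous, is at most $\|V(x)\|$, and vanishes exactly at the solutions of VIP (2.1).

**Definition 2.1.** The field $V$ is *strongly pseudomonotone* with modulus $\mu>0$ if every segment $\gamma:[0,\ell]\to X$ satisfies

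$$\langle V(\gamma(0)),\gamma'(0)\rangle\ge0\quad\Longrightarrow\quad\langle V(\gamma(\ell)),\gamma'(\ell)\rangle\ge\mu\ell.\tag{2.2}$$

It is *Lipschitz* with constant $L$ if $\|P_\gamma V(\gamma(0))-V(\gamma(\ell))\|\le L\ell$ for every segment.

On Hadamard manifolds these are the definitions used in [17].

If a Lipschitz curve $c$ in $X$ is differentiable at an interior time, then $\pm c'\in T_X(c)$ there. Therefore, almost everywhere,

$$\langle n,c'\rangle=0\ \text{ for all }n\in N_X(c),\qquad |\langle V(c),c'\rangle|\le r(c)\|c'\|.\tag{2.3}$$

We say that a locally Lipschitz curve $y$ in $X$ is *driven by* vectors $W(t)\in T_{y(t)}M$ if

$$-y'(t)-W(t)\in N_X(y(t))\quad\text{for a.e. }t.$$

A constant curve is driven by $0$. If $W(t)\in F(y(t))$ for a set-valued field $F$, we call $y$ an *$F$-curve*. A $V$-curve on $[0,\infty)$ is called a *trajectory*. Along a trajectory $a$ we have $\|a'\|\ge r(a)$ by definition, while (2.3) gives $\|a'\|^2=-\langle V(a),a'\rangle\le r(a)\|a'\|$. Thus

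$$\|a'\|=r(a),\qquad\langle V(a),a'\rangle=-r(a)^2\quad\text{a.e.}\tag{2.4}$$

**Lemma 2.1.** *Let $y,z$ be driven by $W,Z$, and put $\ell(t)=d(y(t),z(t))$. Then $\ell'=0$ a.e. on $\{\ell=0\}$. For a.e. $t$ with $\ell(t)>0$ and every segment $\gamma$ from $y(t)$ to $z(t)$,*

$$\ell'(t)\le\langle W(t),\gamma'(0)\rangle-\langle Z(t),\gamma'(\ell(t))\rangle.\tag{2.5}$$

*Moreover, let $a$ be a trajectory, $s\ge0$, and $\gamma$ a segment from $a(s)$ to $w\ne a(s)$. Then the upper right derivative of $d(a(\cdot),w)$ at $s$ is at most $\langle V(a(s)),\gamma'(0)\rangle$.*

*Proof.* The first assertion holds for any locally Lipschitz function. Fix $t$ at which $y,z,\ell$ are differentiable, both inclusions hold, and $\ell=\ell(t)>0$. For small $\epsilon>0$,

$$d(y(u),z(u))\le d(y(u),\gamma(\epsilon))+\ell-2\epsilon+d(\gamma(\ell-\epsilon),z(u)),$$

with equality at $u=t$. Differentiation gives $\ell'\le-\langle y',\gamma'(0)\rangle+\langle z',\gamma'(\ell)\rangle$. Since $\gamma'(0)\in T_X(y(t))$ and $-\gamma'(\ell)\in T_X(z(t))$, (2.5) follows.

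For the last assertion, put $\tilde w=\gamma(\epsilon)$. By (2.5), for a.e. $u$ close to $s$ the derivative of $d(a(u),\tilde w)$ is at most $\langle V(a(u)),\exp_{a(u)}^{-1}\tilde w\rangle/d(a(u),\tilde w)$. This bound is continuous in $u$ and equals $\langle V(a(s)),\gamma'(0)\rangle$ at $s$. Integrate it, and use $d(a(u),w)\le d(a(u),\tilde w)+d(\tilde w,w)$, which is an equality at $u=s$. □

Call a set-valued field $F$ on $X$ *admissible* if it is locally bounded and has closed graph and nonempty convex values. The next lemma uses Moreau's catching-up scheme [15]. See [7] for a general theory of projected flows on manifolds.

**Lemma 2.2.** *Let $F$ be admissible and $\lambda>0$.*

(i) *A uniform limit of equi-Lipschitz $F$-curves on $[0,\lambda]$ is an $F$-curve.*

(ii) *Suppose that $F$ is bounded, and let $x\in X$. For $m\in\mathbb N$ put $h=\lambda/m$, $z_0=x$, and choose*

$$W_i\in F(z_i),\qquad z_{i+1}\in P\big(\exp_{z_i}(-hW_i),X\big),\qquad 0\le i<m.\tag{2.6}$$

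*As $m\to\infty$, every subsequence of the maps $t\mapsto z_{\lfloor t/h\rfloor}$ has a further subsequence converging uniformly on $[0,\lambda]$ to an $F$-curve starting at $x$.*

*Proof.* The function $\sigma(p,w)=\max_{W\in F(p)}\langle W,\exp_p^{-1}w\rangle$ is upper semicontinuous in $p$. We claim that a Lipschitz curve $y$ in $X$ is an $F$-curve if and only if

$$d^2(y(t),w)-d^2(y(s),w)\le2\int_s^t\sigma(y(u),w)\,du\tag{2.7}$$

whenever $w\in X$ is near all points of $y([s,t])$.

Necessity follows by differentiating $d^2(y,w)$. Conversely, at a point of differentiability, (2.7) and upper semicontinuity give

$$\langle y',v\rangle+\max_{W\in F(y)}\langle W,v\rangle\ge0$$

for $v=\exp_y^{-1}w$, and hence for all $v\in T_X(y)$. Suppose that $0$ is not in the closed convex set $y'+F(y)+N_X(y)$. Then some $v$ has negative inner product with every element of this set. Such a $v$ lies in $N_X(y)^\circ=T_X(y)$ and violates the last inequality. This proves the claim, and (i) follows from Fatou's lemma.

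For (ii), let $b$ bound $F$ and put $q=\exp_{z_i}(-hW_i)$. Then $d(q,z_{i+1})\le hb$ and $d(z_i,z_{i+1})\le2hb$. The Arzelà–Ascoli argument therefore gives subsequences with Lipschitz uniform limits. For small $h$, the minimality of $z_{i+1}$ gives $\exp_{z_{i+1}}^{-1}q\in N_X(z_{i+1})$. Taylor expansions of $d^2(\cdot,w)$ at $z_{i+1}$ and at $z_i$ then yield, for nearby $w\in X$,

$$d^2(z_{i+1},w)-Ch^2\le d^2(q,w)\le d^2(z_i,w)+2h\sigma(z_i,w)+Ch^2,$$

with $C$ independent of $i$ and $m$. Summing and applying Fatou's lemma, we obtain (2.7) for each limit. □

## 3. Existence and uniqueness of solutions

In this section $V$ is continuous and strongly pseudomonotone with modulus $\mu$, and $\nu:=\mu/4$.

If $x^*$ solves VIP (2.1), then (2.2) gives

$$\langle V(x),\gamma'(\ell)\rangle\ge\mu\ell\quad\text{for every segment }\gamma:[0,\ell]\to X\text{ from }x^*\text{ to }x.\tag{3.1}$$

Reversing $\gamma$ shows that no $x\ne x^*$ is a solution. By (3.1) and Lemma 2.1, every trajectory satisfies

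$$d(a(t),x^*)\le e^{-\mu t}d(a(0),x^*).\tag{3.2}$$

To decide whether a solution exists, we compare trajectories with each other.

**Lemma 3.1.** *For any trajectories $a,b$ there are nondecreasing $1$-Lipschitz functions $s,t:[0,\infty)\to[0,\infty)$ such that $s(\tau)+t(\tau)=\tau$ and*

$$d\big(a(s(\tau)),b(t(\tau))\big)\le e^{-\nu\tau}d(a(0),b(0))\quad\text{for all }\tau\ge0.$$

*Proof.* Put $f(s,t)=d(a(s),b(t))$. Suppose that $f(s,t)=\ell>0$, and take a segment $\gamma$ from $a(s)$ to $b(t)$. If $\langle V(\gamma(\ell/2)),\gamma'(\ell/2)\rangle\ge0$, then $\langle V(b(t)),\gamma'(\ell)\rangle\ge\mu\ell/2$ by (2.2). Otherwise (2.2), applied to the reversed first half, gives $\langle V(a(s)),\gamma'(0)\rangle\le-\mu\ell/2$. By Lemma 2.1, one of the two partial upper right derivatives of $f$ at $(s,t)$ is thus at most $-2\nu f(s,t)$.

Fix $A>f(0,0)$. Consider those $T\ge0$ for which there are nonnegative nondecreasing $s,t$ on $[0,T]$ with $s+t=\tau$ and $f(s,t)\le Ae^{-\nu\tau}$. Such functions are $1$-Lipschitz, so by the Arzelà–Ascoli theorem these $T$ form a closed interval containing $0$.

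This interval has no largest element. If the inequality is strict at $T$, we may increase either variable a little. If it is an equality, we increase the variable found in the first paragraph. Letting $T\to\infty$ and $A\downarrow f(0,0)$, and using the Arzelà–Ascoli theorem again, we obtain the assertion. □

**Lemma 3.2.** *Each $x\in X$ is the initial point of exactly one trajectory $t\mapsto\varphi_t(x)$. The map $(t,x)\mapsto\varphi_t(x)$ is continuous, and $\varphi_{s+t}=\varphi_s\circ\varphi_t$. If $o\in X$ and $R\ge\|V(o)\|/\mu$, each $\varphi_t$ maps $X\cap\overline B(o,R)$ into itself.*

*Proof.* Let $d(x,o)>R$, and let $\gamma$ be a segment from $x$ to $o$. Then $\langle V(x),\gamma'(0)\rangle<0$, since otherwise (2.2) would give $\mu d(x,o)\le\|V(o)\|$. By Lemma 2.1, a curve driven by positive multiples of $V$ cannot leave $K=X\cap\overline B(o,R)$.

Take $\beta>\max_K\|V\|$, and apply Lemma 2.2(ii) on successive unit intervals to the bounded field $V/\max\{1,\|V\|/\beta\}$. A resulting curve that starts in $K$ stays in $K$, so it is a trajectory. Since $R$ can be arbitrarily large, trajectories exist from every point.

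Let $a,b$ be trajectories with $a(0)=b(0)$. Lemma 3.1 gives a curve $c(\tau)=a(s(\tau))=b(t(\tau))$. By (2.4) and a change of variables, its length on $[0,\tau]$ equals both $\int_0^\tau r(c)s'$ and $\int_0^\tau r(c)t'$. Hence $s'=t'=1/2$ a.e. until $c$ first reaches a solution, and $a=b$ up to the corresponding time. If a solution is reached, both trajectories stay there by (3.2). Thus $a=b$.

Uniqueness gives the semigroup property. If $x_i\to x$, the trajectories from $x_i$ lie in one compact set and are equi-Lipschitz. By Lemma 2.2(i) and uniqueness, they converge locally uniformly to the trajectory from $x$. This proves continuity. □

**Lemma 3.3.** *There are $p\in X$ and $T_0>0$ with $\varphi_{T_0}(p)=p$.*

*Proof.* Let $K$ be one of the compact invariant sets in Lemma 3.2. We may assume that

$$\delta:=\min_{y\in K}d(\varphi_1(y),y)>0.$$

Then a piece of a trajectory in $K$ with diameter less than $\delta$ lasts less than one unit of time. In particular, no trajectory in $K$ converges.

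Put $\eta=\delta(1-e^{-\nu})/5$. By compactness and a shift of time, there are a trajectory $a$ in $K$ and $T\ge2$ with $d(a(0),a(T))\le\eta$. Apply Lemma 3.1 to $a$ and $a(T+\cdot)$. We obtain continuous nondecreasing $s,t$ with $s(0)=0$, $t(0)=T$, $s+t=T+\tau$ and

$$d\big(a(s(\tau)),a(t(\tau))\big)\le\eta e^{-\nu\tau}\le\eta e^{-\nu s(\tau)}.\tag{3.3}$$

Since $\eta<\delta$, the difference $t-s$ never equals $1$. So $t-s>1$ throughout, and $t\to\infty$. Also $s\to\infty$, since otherwise (3.3) would make $a$ converge.

For $u\ge0$ let $\tau_u$ be the first $\tau$ with $s(\tau)=u$, and put $\Theta(u)=t(\tau_u)$. Then $\Theta$ is nondecreasing, $\Theta(0)=T$, and $\Theta(u)>u+1$. If $u\le v$, then (3.3) on $[\tau_u,\tau_v]$ shows that every point of $a([\Theta(u),\Theta(v)])$ is within $\eta e^{-\nu u}$ of $a([u,v])$. Hence

$$\operatorname{diam}a([\Theta(u),\Theta(v)])\le\operatorname{diam}a([u,v])+2\eta e^{-\nu u}.$$

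Choose $0=u_0<\dots<u_N=T$ with $\operatorname{diam}a([u_i,u_{i+1}])\le\delta/2$. The iterates of $\Theta$ satisfy $\Theta^j(u)\ge j$, so for all $n$ and $i$,

$$\operatorname{diam}a([\Theta^n(u_i),\Theta^n(u_{i+1})])\le\frac\delta2+\frac{2\eta}{1-e^{-\nu}}<\delta.$$

Each of these intervals therefore has length less than $1$. The times $s_n=\Theta^n(0)$ thus satisfy $1<s_{n+1}-s_n<N$, and $d(a(s_n),a(s_{n+1}))\to0$ by (3.3). Along a subsequence, $a(s_n)\to p$ and $s_{n+1}-s_n\to T_0\ge1$. By continuity, $\varphi_{T_0}(p)=p$. □

**Theorem 3.1.** *Let $X$ be a nonempty closed weakly convex subset of a complete Riemannian manifold, and let $V$ be continuous and strongly pseudomonotone on $X$. Exactly one of the following holds.*

(a) *VIP (2.1) has a unique solution, and $X$ is contractible.*

(b) *VIP (2.1) has no solution, and $X$ strongly deformation retracts onto a simple closed curve.*

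*In particular, VIP (2.1) is solvable if and only if $X$ is simply connected.*

*Proof.* Suppose that a solution $x^*$ exists. It is unique by (3.1). By (3.2), the map $(x,u)\mapsto\varphi_{u/(1-u)}(x)$ on $X\times[0,1)$ extends continuously to $u=1$ with value $x^*$. Thus (a) holds.

Suppose that there is no solution. By (2.4), no trajectory is constant. The point $p$ of Lemma 3.3 therefore has a least positive period. By the semigroup property its trajectory is injective during one period, so its orbit $\Gamma$ is a simple closed curve.

For $x\in X$, choose a nearest point $q\in\Gamma$. Lemma 3.1 gives

$$d\big(\varphi_{s(\tau)}(x),\varphi_{t(\tau)}(q)\big)\le e^{-\nu\tau}d(x,\Gamma).$$

If $s$ were bounded, then $t\to\infty$ and the nonconstant periodic trajectory of $q$ would converge. So $s$ takes every nonnegative value, and

$$d(\varphi_s(x),\Gamma)\le e^{-\nu s}d(x,\Gamma)\quad\text{for all }s\ge0.\tag{3.4}$$

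By Tietze's theorem, a homeomorphism $h:\Gamma\to S^1\subset\mathbb R^2$ extends to a continuous map $H:X\to\mathbb R^2$. For small $\epsilon>0$, the formula $\Pi=h^{-1}(H/|H|)$ defines a retraction of $U=\{x\in X:d(x,\Gamma)<\epsilon\}$ onto $\Gamma$. Decreasing $\epsilon$, we may assume that $\Pi(x)$ is near $x$ for all $x\in U$.

Put $T(x)=\nu^{-1}\log(1+d(x,\Gamma)/\epsilon)$. By (3.4), the homotopy $(x,u)\mapsto\varphi_{uT(x)}(x)$, $0\le u\le1$, moves $X$ into $U$. The homotopy $(x,u)\mapsto\exp_x(u\exp_x^{-1}\Pi(x))$ then moves $U$ onto $\Gamma$ within $X$. Both fix $\Gamma$ pointwise, so (b) holds. □

Monotonicity on general manifolds is often imposed along all geodesics in $X$, minimal or not [11, 12]. Under that convention no topological assumption is needed.

**Corollary 3.1.** *Let $X$ be as in Theorem 3.1 and let $V$ be continuous. If (2.2) holds for every unit speed geodesic $\gamma:[0,\ell]\to X$, then VIP (2.1) has a unique solution.*

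*Proof.* Otherwise $\pi_1(X,x)\cong\mathbb Z$ for $x\in X$. Uniformly close loops in $X$ are homotopic through short segments. By the Arzelà–Ascoli theorem, each class thus contains a shortest loop at $x$, and only finitely many classes contain loops of length below a given bound. A shortest loop is a geodesic, because short subarcs can be replaced by segments.

Hence there are geodesics $\gamma:[0,\ell]\to X$ from $x$ to $x$ with $\ell$ arbitrarily large. Applying (2.2) from the midpoint, as in Lemma 3.1, gives $\mu\ell/2\le\|V(x)\|$, a contradiction. □

**Example 3.1.** Let $X=M$ be the unit circle and $V$ a continuous unit tangent field. Along a segment, $\langle V,\gamma'\rangle$ is constantly $1$ or $-1$, and $\ell\le\pi$. So (2.2) holds with $\mu=1/\pi$, but there is no solution. Case (b) therefore occurs. Since $X$ is compact, this also shows that [17, Theorem 3.1] cannot extend to all complete manifolds without an additional assumption.

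**Example 3.2.** Let $X$ be a closed hemisphere of the unit sphere $S^2$, with polar coordinates $(\rho,\vartheta)$, $\rho\le\pi/2$. The field $V=\rho\,\partial_\rho+2\pi\,\partial_\vartheta$ is smooth, hence Lipschitz on $X$. Along a segment, $\ell\le\pi$ and $c=\langle\partial_\vartheta,\gamma'\rangle$ is constant. The function $g=\langle V,\gamma'\rangle=\rho\rho'+2\pi c$ satisfies

$$g'=\rho'^2+(1-\rho'^2)\rho\cot\rho,\qquad 1-\rho'^2=c^2/\sin^2\rho.$$

Suppose that $|c|\le1/2$. Then $g'\ge\pi/4$ where $\rho\le\pi/4$, and $g'\ge1-2c^2\ge1/2$ elsewhere. If $|c|>1/2$, then $g$ has constant sign and $|g|\ge\pi/2\ge\ell/2$. Thus (2.2) holds with $\mu=1/2$, and the solution is the pole. This set carries no strongly monotone field, because $\langle V,\gamma'\rangle$ cannot increase strictly around the equator.

## 4. A projection type method: linear and finite convergence

From now on we make the following assumption.

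**(H)** The closed weakly convex set $X$ is simply connected, and $V$ is strongly pseudomonotone with modulus $\mu$ and Lipschitz with constant $L\ge\mu$.

The inequality $L\ge\mu$ can always be arranged by increasing $L$. We denote by $x^*$ the solution given by Theorem 3.1.

For $x,y\in X$, put

$$F_x(y)=\operatorname{conv}\{P_\gamma V(x):\gamma\text{ is a segment from }x\text{ to }y\},$$

with $F_x(x)=\{V(x)\}$. This field involves only one value of $V$, and

$$\|W-V(y)\|\le Ld(x,y)\quad\text{for all }W\in F_x(y).\tag{4.1}$$

**Algorithm 4.1.**

* **Initialization.** Choose $x_0\in X$, step sizes $\lambda_k>0$ and tolerances $\varepsilon_k\ge0$.
* **Iterative step.** Evaluate $V(x_k)$. Choose $x_{k+1}\in X$ such that $d(x_{k+1},y_k(\lambda_k))\le\varepsilon_k$ for some $F_{x_k}$-curve $y_k:[0,\lambda_k]\to X$ with $y_k(0)=x_k$.

**Lemma 4.1.** *Algorithm 4.1 is well defined. If $\varepsilon_k>0$, then for all sufficiently large $m$ one may take $x_{k+1}=z_m$, where $z_m$ is given by (2.6) with $F=F_{x_k}$, $x=x_k$ and $\lambda=\lambda_k$.*

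*Proof.* Limits of segments are segments. Together with Carathéodory's theorem, this shows that $F_x$ has closed graph. It is bounded by $\|V(x)\|$, so Lemma 2.2(ii) provides $y_k$. If the second assertion failed for infinitely many $m$, a convergent subsequence from the same lemma would give a contradiction. □

**Remark 4.1.** On a Hadamard manifold, the step of [17] can be written as

$$0\in-\lambda_k^{-1}\exp_{x_{k+1}}^{-1}x_k+F_{x_k}(x_{k+1})+N_X(x_{k+1}).$$

This is one implicit Euler step for the inclusion that defines $y_k$.

### 4.1. Linear convergence

By (4.1), the error made in a step is controlled by the displacement during that step. In a constrained problem $V(x^*)$ may be arbitrarily large, so $\|V\|$ gives no useful bound on the displacement. We show instead that every trajectory quickly slows down to a speed of order $Ld(x,x^*)$.

For a Lipschitz curve $c$ in $X$, write $I(c)=\int\langle V(c),c'\rangle$.

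**Lemma 4.2.** *Let $c:[0,1]^2\to X$ satisfy $d(c(u,t),c(\tilde u,\tilde t))\le A|u-\tilde u|+B|t-\tilde t|$. Then its boundary loop $\partial c$ satisfies $|I(\partial c)|\le4LAB$.*

*Proof.* By increasing $A,B$ slightly and passing to the limit, we may assume that they are positive with rational ratio. Divide the square into $p\times q$ equal cells, where $A/p=B/q=\eta$ is arbitrarily small. There are $AB/\eta^2$ cells.

Let $w$ be the image of the center of a cell. The image of the boundary of this cell has length at most $4\eta$ and lies in $\overline B(w,\eta)$. On that ball define $f(y)=\langle V(w),\exp_w^{-1}y\rangle$. By the Jacobi equation, the differential of $\exp_w$ at $v$ differs from radial parallel transport by $O(\|v\|^2)$, uniformly for $w$ in the compact image of $c$. Hence

$$\|V(y)-\operatorname{grad}f(y)\|\le L\eta+C\eta^2\quad\text{for }y\in X\cap\overline B(w,\eta),$$

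with $C$ independent of $\eta$ and of the cell.

A gradient integrates to zero around a loop, so each cell contributes at most $4\eta^2(L+C\eta)$ in absolute value. Interior edges cancel, and we get $|I(\partial c)|\le4AB(L+C\eta)$. Let $\eta\to0$. □

**Lemma 4.3.** *Assume (H). For all $x\in X$ and $0<t\le1/(8L)$,*

$$r(\varphi_t(x))\le\frac{12\,d(x,x^*)}{t}.\tag{4.2}$$

*Proof.* Lemma 2.1 and the Lipschitz condition give

$$d(\varphi_t(y),\varphi_t(z))\le e^{Lt}d(y,z).\tag{4.3}$$

Apply this to two points of one trajectory and let their time difference tend to zero. We obtain

$$r(\varphi_t(y))\le e^{L(t-u)}r(\varphi_u(y))\tag{4.4}$$

for all times $u<t$ at which (2.4) holds. By lower semicontinuity of $r$, (4.4) holds for a.e. $u$ and every $t>u$.

We may assume that $\rho:=d(x,x^*)>0$. Put $K=X\cap\overline B(x^*,\rho)$ and

$$R(t)=\sup_{y\in K}r(\varphi_t(y)).$$

By (3.2), $K$ is invariant. So $R$ is nonincreasing and bounded by $\max_K\|V\|$.

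Fix $y\in K$ and $0<s\le1/(16L)$. Let $\xi:[0,1]\to K$ be a constant speed minimal geodesic from $x^*$ to $y$, and define

$$c(u,t)=\varphi_{s+st}(\xi(u)),\qquad(u,t)\in[0,1]^2.$$

By (4.3) and (2.4), Lemma 4.2 applies with $A=\rho e^{2Ls}$ and $B=sR(s)$.

The side $u=0$ is constant. By (2.3), each of the sides $t=0$ and $t=1$ contributes at most $AR(s)$ in absolute value to $I(\partial c)$. By (2.4), the side $u=1$ contributes $\int_s^{2s}r(\varphi_t(y))^2dt$ in absolute value. Together with (4.4), this gives

$$se^{-2Ls}r(\varphi_{2s}(y))^2\le\int_s^{2s}r(\varphi_t(y))^2\,dt\le(2+4Ls)e^{2Ls}\rho R(s).$$

Take the supremum over $y\in K$ and put $Q(t)=tR(t)/\rho$. Then

$$Q(2s)^2\le4(2+4Ls)e^{4Ls}Q(s)\le9e^{1/4}Q(s)\le12\,Q(s).$$

The supremum $Q^*$ of $Q$ on $(0,1/(8L)]$ is finite and satisfies $(Q^*)^2\le12Q^*$. Hence $Q^*\le12$, which proves (4.2). □

**Theorem 4.1.** *Assume (H), and let $\{x_k\}$ be generated by Algorithm 4.1 with*

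$$0<\lambda_k\le\lambda:=\frac{\mu}{400L^2}.\tag{4.5}$$

*Put $t_k=\sum_{j<k}\lambda_j$. Then, for every $k$,*

$$d(x_k,x^*)\le\frac32\,e^{-\mu t_k/2}\Big(d(x_0,x^*)+\sum_{j<k}e^{\mu t_{j+1}/2}\varepsilon_j\Big).\tag{4.6}$$

*In particular, if $\lambda_k=\lambda$ and $\varepsilon_k=0$ for all $k$, then*

$$d(x_k,x^*)\le\frac32\exp\Big(-\frac{\mu^2k}{800L^2}\Big)d(x_0,x^*).$$

*Proof.* Fix $N\ge1$ and put $T=t_N$. For $k<N$ and $t\in[t_k,t_{k+1})$, define

$$Y(t)=y_k(t-t_k),\qquad D(t)=d(Y(t),x_k).$$

Set $Y(T)=x_N$ and $\rho(t)=d(Y(t),x^*)$. By (4.1), between the nodes $Y$ is driven by vectors within $LD(t)$ of $V(Y(t))$. At $t_{k+1}$ it jumps by at most $\varepsilon_k$. We collect these errors in the finite measure

$$E=LD(t)\,dt+\sum_{k<N}\varepsilon_k\delta_{t_{k+1}}\quad\text{on }(0,T].$$

With $\omega(t)=e^{\mu t/2}$, put

$$S=\int\omega\,dE,\qquad J=\int_0^T\omega\rho\,dt,\qquad\Sigma=\sum_{k<N}\omega(t_{k+1})\varepsilon_k.$$

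Lemma 2.1 and (3.1) give $\rho'\le-\mu\rho+LD$ a.e. Multiplying by $\omega$, integrating and including the jumps, we get

$$\omega(T)\rho(T)+\frac\mu2J\le\rho(0)+S.\tag{4.7}$$

It remains to estimate $S$. Put $\theta=1/(8L)$. Fix $t\in[t_k,t_{k+1})$ and let $s=\max\{t-\theta,0\}$. Since $\lambda<\theta$, we have $s\le t_k$. Compare $Y$ with the trajectory $a(u)=\varphi_{u-s}(Y(s))$, $u\ge s$.

By Lemma 2.1, the distance $\ell=d(Y,a)$ satisfies $\ell'\le L\ell+LD$ a.e. Also $\ell(s)=0$, and its jumps are bounded by those of $Y$. Hence

$$\ell(u)\le e^{L\theta}E((s,t])\quad\text{for }s\le u\le t.$$

Since $x_k=Y(t_k)$, it follows that

$$D(t)\le2e^{L\theta}E((s,t])+d(a(t_k),a(t)).\tag{4.8}$$

If $t<\theta$, the last term is at most $2\rho(0)$ by (3.2). If $t\ge\theta$, then $\theta-\lambda\le u-s\le\theta$ for $u\in[t_k,t]$. In that case (2.4) and Lemma 4.3 bound the last term by $12\lambda\rho(t-\theta)/(\theta-\lambda)$.

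By Fubini's theorem,

$$\int_0^T\omega(t)\,E\big((\max\{t-\theta,0\},t]\big)\,dt\le\theta e^{\mu\theta/2}S.$$

Multiplying (4.8) by $L\omega(t)$ and integrating therefore gives

$$S\le\Sigma+e^{\mu\theta/2}\Big(2L\theta e^{L\theta}S+2L\theta\rho(0)+\frac{12L\lambda}{\theta-\lambda}J\Big).$$

Here $L\theta=1/8$, $\mu\theta/2\le1/16$ and $L(\theta-\lambda)\ge1/8-1/400$. Thus

$$S\le\Sigma+\tfrac13S+\tfrac13\rho(0)+110L^2\lambda J.$$

By (4.5),

$$S\le\tfrac32\Sigma+\tfrac12\rho(0)+165L^2\lambda J\le\tfrac32\Sigma+\tfrac12\rho(0)+\tfrac\mu2J.$$

Substituting in (4.7), we obtain $\omega(T)\rho(T)\le\frac32(\rho(0)+\Sigma)$. This is (4.6) for $k=N$. □

**Corollary 4.1.** *Assume (H), and let $\{x_k\}$ be generated by Algorithm 4.1.*

(i) *If $\lambda_k=\lambda$ and $\varepsilon_k\le\bar\varepsilon\,(k+1)^{-2}e^{-\mu\lambda(k+1)/2}$ for all $k$, then*

$$d(x_k,x^*)\le\frac32\exp\Big(-\frac{\mu^2k}{800L^2}\Big)\big(d(x_0,x^*)+2\bar\varepsilon\big).$$

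(ii) *If $\varepsilon_k=0$ for all $k$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $x_k\to x^*$.*

*Proof.* Part (i) follows from (4.6) and $\sum_{j\ge1}j^{-2}<2$. For (ii), apply Theorem 4.1 from an index beyond which (4.5) holds. □

By Lemma 4.1, the rate in (i) can be attained with one evaluation of $V$ and finitely many explicit projections per step. The step sizes in (ii) require no knowledge of $\mu$ or $L$.

**Remark 4.2.** If (H) holds with $X=M$, the explicit step $x_{k+1}=\exp_{x_k}(-hV(x_k))$ suffices. The curve $y(t)=\exp_{x_k}(-tV(x_k))$ is driven by the parallel field $W=-y'$. Dividing it into segments and using $V(x^*)=0$, we get

$$\|W(t)-V(y(t))\|\le Lt\|V(x_k)\|\le L^2t\,d(x_k,x^*).$$

Lemma 2.1 and (3.1) then yield

$$d(x_{k+1},x^*)\le\big(e^{-\mu h}+\tfrac12L^2h^2\big)d(x_k,x^*)\le(1-\mu h+L^2h^2)\,d(x_k,x^*).$$

For $h=\mu/(2L^2)$ the last factor is $1-\mu^2/(4L^2)$.

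### 4.2. Finite convergence

The following definition agrees with [17, Remark 4.4] on Hadamard manifolds.

**Definition 4.1.** The solution $x^*$ is *linearly conditioned* with modulus $\alpha>0$ if, for every $x\in X\setminus\{x^*\}$, some segment $\gamma:[0,\ell]\to X$ from $x^*$ to $x$ satisfies $\langle V(x),\gamma'(\ell)\rangle\ge\alpha$.

**Theorem 4.2.** *Assume (H), and let $x^*$ be linearly conditioned with modulus $\alpha$. Let $\{x_k\}$ be generated by Algorithm 4.1 with (4.5) and $\varepsilon_k=0$ for all $k$. Then $x_k=x^*$ whenever*

$$t_k\ge t^*+\frac1L,\qquad\text{where }t^*=\frac2\mu\log\max\Big\{1,\frac{6L\,d(x_0,x^*)}{\alpha}\Big\}.$$

*Proof.* We may assume that some $t_k$ satisfies this inequality. Let $k_0$ be the first index with $t_{k_0}\ge t^*$. Then $t_{k_0}\le t^*+\lambda$, and Theorem 4.1 gives $d(x_k,x^*)\le\alpha/(4L)$ for all $k\ge k_0$.

We use the notation of the proof of that theorem; now $\rho$ is continuous. For $k\ge k_0$, Lemma 2.1, (4.1) and linear conditioning give

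$$\rho'(t)\le-\alpha+L\big(d(x_k,x^*)+\rho(t)\big)\le-\tfrac34\alpha+L\rho(t)$$

for a.e. $t\in[t_k,t_{k+1}]$ with $\rho(t)>0$. Therefore $\rho$ cannot rise above $\alpha/(4L)$ after $t_{k_0}$, and from that time on $\rho'\le-\alpha/2$ a.e. where $\rho>0$. So $\rho(t)=0$ for $t\ge t_{k_0}+1/(2L)$. Since $\lambda\le1/(2L)$, the assertion follows. □

### 4.3. Examples

The field of Example 3.2 satisfies (H), so Theorem 4.1 applies to it. None of the linear rates recalled in the introduction does, since the curvature is positive and the field is not strongly monotone. The last example shows that $\mu$ and $L$ impose no pointwise bound on the curvature.

**Example 4.1.** Let $q:[0,\infty)\to[1/2,2]$ be smooth and equal to $1$ near $0$. Give $X=M=\mathbb R^2$ the complete metric $d\rho^2+G(\rho)^2d\vartheta^2$, where

$$G(\rho)=\rho\exp\int_0^\rho\frac{q(s)-1}{s}\,ds.$$

The Hessian of $\rho^2/2$ has eigenvalues $1$ and $q(\rho)$. Hence $V=\rho\,\partial_\rho$ satisfies (H) with $\mu=1/2$ and $L=2$. The curvature is

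$$-\frac{G''}{G}=-\frac{q'}{\rho}-\frac{q^2-q}{\rho^2},$$

which is unbounded above and below when $q$ oscillates rapidly enough. The step sizes and the rate in Theorem 4.1 are the same for every choice of $q$.
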